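\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof That an Elementary Sub-Channel Achieves the Sum
Capacity of a Finite Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $N$-user discrete memoryless multiple-access channel (MAC) is called
\emph{elementary} if no input alphabet is larger than the output alphabet.
The main theorem of Watanabe and Kamoi states that, for finite alphabets
and no input cost constraints, the sum capacity of any MAC is achieved by
one of its elementary sub-channels. A self-contained proof is given that
consists of one homogeneous linear system and one averaging identity. It
uses no Carath\'eodory theorem, no extreme points and no derivatives, and
it needs no iteration over the users. The second theorem of Watanabe and
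Kamoi, that the Kuhn-Tucker conditions are sufficient for an elementary
MAC, was disproved by B\"uhler and Wunder. A counterexample that requires
no computation is given here for every $N\geq 2$ and all alphabet sizes of
at least two.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} channel capacity of a multiple-access channel (MAC),
by which we always mean its sum capacity, is the largest mutual
information that independent inputs can have with the output. The
independence constraint makes this a non-convex problem. It is therefore
useful to know beforehand how many input letters each user needs.

In this paper we give a short proof of the answer, which is the main
theorem of Watanabe and Kamoi \cite[Theorem~1]{WK}: if the alphabets are
finite, the inputs carry no cost constraint and there are $m$ output
letters, then $m$ letters per user are enough. In their terminology, the
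capacity is achieved by an \emph{elementary} MAC contained in the given
one.

The idea is as follows. If some user sends more than $m$ letters, then the
input distribution is the midpoint of two product distributions with the
same output distribution, one of which omits a letter. The mutual
information at the midpoint is the average of its values at the two ends.
So if the midpoint is optimal, then both ends are optimal, and the letter
was not needed.

The paper \cite{WK} also states a second theorem, that the Kuhn-Tucker
conditions are sufficient for the capacity of an elementary MAC. We do not
prove that statement, because it is false. B\"uhler and Wunder
\cite[Sec.~III-A]{BW} found a two-user binary MAC with three Kuhn-Tucker
points, only one of which is optimal. The main theorem does not depend on
the second one. We add two counterexamples that can be checked by hand.

The capacity region of the MAC was determined by Ahlswede \cite{Ahlswede}
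and Liao \cite{Liao}. For a single user, the bound of $m$ letters is in
Gallager \cite[Sec.~4.5]{Gallager}, and Witsenhausen \cite{Wit} derived
bounds of this kind from Dubins' theorem on extreme points. Watanabe
\cite{W96} treated two users with binary output. The proof for a general
MAC in \cite{WK} combines a ``degenerate property,'' which is a form of
Carath\'eodory's theorem, with a derivative computation. The shortest
other route we know is the standard one of fixing the output distribution
and passing to an extreme point, for one user after another. See
\cite[Sec.~IV-B]{GA} for this argument with an auxiliary random variable,
and \cite{RVG} for its use on a quantized Gaussian MAC.

Our ingredients come from this literature. The choice of an optimal input
with the fewest letters is Gallager's. The multiplicative perturbation
that preserves a marginal distribution is that of Gohari and Anantharam
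\cite[Sec.~IV-A]{GA}, and the linear dependence behind it is the one that
underlies Carath\'eodory's theorem. What we contribute is a shorter
arrangement: the perturbation is normalized by its largest entry and
applied with both signs, after which the convex geometry and the calculus
can be dropped.

Section~\ref{S:E-MAC} fixes the definitions. Section~\ref{S:Main} proves
the main theorem and compares the proof with the earlier ones.
Section~\ref{S:KT}, which is independent of Section~\ref{S:Main}, treats
the Kuhn-Tucker conditions. Section~\ref{S:Conc} concludes.

\section{Elementary MAC}\label{S:E-MAC}
We use the terminology of \cite{WK}.

\emph{An $N$-user MAC} of type $(n_1,\dots,n_N;m)$, where $N\geq1$ and
$n_k,m\geq2$, has input alphabets $A_k=\{0,\dots,n_k-1\}$, output alphabet
$\{0,\dots,m-1\}$ and a channel matrix $P=[P(j|\bm i)]$. Its rows are
indexed by the output letters $j$ and its columns by the input tuples
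$\bm i=(i_1,\dots,i_N)$. Every column is a probability vector, so
multiplication by $P$ preserves the sum of the entries of a vector.

\emph{An input probability distribution (IPD) vector} is a product
$\bm p=\bm p_1\times\cdots\times\bm p_N$ of probability vectors $\bm p_k$
on $A_k$, that is, $p(\bm i)=p_1(i_1)\cdots p_N(i_N)$. The set of IPD
vectors is denoted by $X$. The set of letters used by user $k$ is
\[
S_k(\bm p)=\{a\in A_k : p_k(a)>0\}.
\]

\emph{The mutual information} is the output entropy minus the conditional
output entropy:
\begin{equation}\label{EQ:I}
I(\bm p)=H(P\bm p)-\sum_{\bm i}p(\bm i)\,H\bigl(P(\cdot|\bm i)\bigr),
\end{equation}
where $H(\bm q)=-\sum_j q(j)\log q(j)$ and $0\log0=0$. The first term of
(\ref{EQ:I}) depends only on $P\bm p$, and the second is linear in
$\bm p$.

\emph{The channel capacity} is $C=\max_{\bm p\in X}I(\bm p)$. The maximum
exists because $I$ is continuous and $X$ is compact. An IPD vector that
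attains it is called \emph{optimal}.

\emph{An elementary MAC} is one with $n_k\leq m$ for all $k$.

\emph{The elementary face set} $\Phi_N^{(m)}$ of an arbitrary MAC consists
of the finitely many sets
\[
F=\{\bm p\in X : S_k(\bm p)\subseteq\Lambda_k,\ k=1,\dots,N\},
\]
where $\Lambda_k\subseteq A_k$ and $|\Lambda_k|=\min(n_k,m)$. Restricting
each user $k$ to $\Lambda_k$ gives an elementary MAC $(P,F)$, called a
\emph{master elementary MAC}. Its capacity is
$C(F)=\max_{\bm p\in F}I(\bm p)$, which is at most $C$.

\section{Main Result}\label{S:Main}
The following is Theorem~1 of \cite{WK}.

\begin{theorem}\label{T:Main}
For every $N$-user MAC of type $(n_1,\dots,n_N;m)$,
\[
C=\max_{F\in\Phi_N^{(m)}}C(F).
\]
\end{theorem}

\begin{IEEEproof}
Take an optimal $\bm p$ for which $\sum_k|S_k(\bm p)|$ is least. It is
enough to show that $|S_k(\bm p)|\leq m$ for all $k$, since $\bm p$ then
lies in some $F\in\Phi_N^{(m)}$.

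Suppose that $|S_k(\bm p)|>m$. Then the $m$ homogeneous linear equations
\begin{equation}\label{EQ:f}
\sum_{\bm i}P(j|\bm i)\,p(\bm i)\,f(i_k)=0,\qquad j=0,\dots,m-1,
\end{equation}
have a nonzero real solution $f$ that vanishes outside $S_k(\bm p)$.
Divide $f$ by an entry $f(a)$ of largest absolute value, so that
$|f|\leq1$ and $f(a)=1$. Put
\[
p^{\pm}(\bm i)=p(\bm i)\bigl(1\pm f(i_k)\bigr).
\]
These vectors are nonnegative and differ from $\bm p$ only in the $k$th
factor. By (\ref{EQ:f}) they satisfy $P\bm p^{\pm}=P\bm p$, and so their
entries sum to one. Hence they are IPD vectors. They have the same output
distribution as $\bm p$ and their midpoint is $\bm p$, so (\ref{EQ:I})
gives
\begin{equation}\label{EQ:avg}
I(\bm p^{+})+I(\bm p^{-})=2I(\bm p)=2C.
\end{equation}
Neither term on the left exceeds $C$, so $\bm p^{-}$ is optimal. But
$\bm p^{-}$ drops the letter $a$ of user $k$ and uses no new letter,
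contrary to the choice of $\bm p$.
\end{IEEEproof}

Beyond the definitions, the proof uses only the fact that $m$ homogeneous
linear equations in more than $m$ unknowns have a nonzero solution. The
earlier arguments are also short once their tools are granted, but each
has steps that are absent here.
\begin{enumerate}
\item The proof in \cite{WK} needs Carath\'eodory's theorem to reproduce
the output distribution with $m$ letters. It then shows that the
derivative of $I$ along the resulting segment is constant, and that the
constant is zero.
\item The extreme-point proof forms the polytope of all $\bm p_k$ with a
given output distribution. It needs two theorems: a linear function on
this polytope is maximized at a vertex, and a vertex has at most $m$
nonzero coordinates.
\item The perturbation proof, in the form of \cite[Sec.~IV-A]{GA},
determines the interval of admissible step sizes, applies a first-order
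condition inside it, and moves to an endpoint.
\end{enumerate}
In each case the reduction must then be repeated for the other users. In
the proof above, the one normalization of $f$ makes both signs admissible
and deletes a letter. Identity (\ref{EQ:avg}) replaces the optimality
condition, and the minimal choice of $\bm p$ handles all users at once.

The system (\ref{EQ:f}) has rank at most $\operatorname{rank}P$, since its
coefficient columns are linear combinations of columns of $P$. The same
proof therefore shows that $\operatorname{rank}P$ letters per user are
enough.

\section{Kuhn-Tucker Conditions of Elementary MAC}\label{S:KT}
For an IPD vector $\bm p$ with output distribution $\bm q=P\bm p$, put
\[
J_k(\bm p;a)=\sum_{\bm i:\,i_k=a}\Bigl(\prod_{\ell\neq k}p_\ell(i_\ell)\Bigr)
D\bigl(P(\cdot|\bm i)\,\|\,\bm q\bigr),
\]
where $D$ is the relative entropy. The \emph{Kuhn-Tucker conditions} of
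\cite{WK} require that, for all $k$ and all $a\in A_k$,
\begin{equation}\label{EQ:KT}
J_k(\bm p;a)\leq I(\bm p),\quad\text{with equality if }p_k(a)>0.
\end{equation}
For $N=1$ they hold if and only if $\bm p$ is optimal
\cite[Theorem~4.5.1]{Gallager}. Theorem~2 of \cite{WK} asserts the same
for every elementary MAC, and \cite{BW} refutes this for the type
$(2,2;2)$. In fact, for $N\geq2$ sufficiency fails for some channel of
every type.

\begin{proposition}\label{P:KT}
For every type $(n_1,\dots,n_N;m)$ with $N\geq2$ and $n_k,m\geq2$, there
are a channel matrix with positive entries and a solution $\bm p$ of
(\ref{EQ:KT}) such that $I(\bm p)=0<C$.
\end{proposition}

\begin{IEEEproof}
Let $\bm u\neq\bm w$ be output distributions with positive entries, and
set
\[
P(\cdot|\bm i)=
\begin{cases}
\bm u, & i_1i_2=0,\\
\bm w, & i_1i_2\neq0.
\end{cases}
\]
Let $\bm p$ be concentrated on $(0,\dots,0)$. Then $\bm q=\bm u$ and
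$I(\bm p)=0$. Changing the letter of a single user leaves $i_1i_2=0$, so
$J_k(\bm p;a)=D(\bm u\|\bm u)=0$ for all $k$ and $a$. Thus (\ref{EQ:KT})
holds.

If instead user~1 sends $1$ and user~2 is uniform on $\{0,1\}$, then the
columns $\bm u$ and $\bm w$ occur with probability $1/2$ each. The output
then depends on the input, and so $C>0$.
\end{IEEEproof}

Requiring every input letter to have positive probability does not restore
sufficiency. Take the type $(2,2;2)$, with $P(\cdot|i_1,i_2)=(1,0)$ if
$i_1=i_2$ and $P(\cdot|i_1,i_2)=(\frac12,\frac12)$ otherwise. If $t$ is
the probability that $i_1\neq i_2$, then
\[
I(\bm p)=H\bigl(1-\tfrac t2,\tfrac t2\bigr)-t\log2 .
\]
When both users are uniform, each letter of either user leads to the two
columns with probability $1/2$ each. All four values $J_k(\bm p;a)$ are
then equal to $I(\bm p)=\frac34\log\frac43$, so (\ref{EQ:KT}) holds.
However, $\bm p_1=(1,0)$ and $\bm p_2=(\frac35,\frac25)$ give $t=\frac25$
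and mutual information $\log\frac54$. This is larger, since
$(5/4)^4=625/256>64/27=(4/3)^3$.

\section{Conclusions}\label{S:Conc}
For a MAC with finite alphabets and no cost constraints, an optimal input
with the fewest letters uses at most $m$ of them per user. This follows
from the linear system (\ref{EQ:f}) and the identity (\ref{EQ:avg}), and
it gives the main theorem of \cite{WK} in full. The theorem reduces the
computation of the capacity to finitely many elementary MACs. With two or
more users, a solution of the Kuhn-Tucker conditions for one of these MACs
need not achieve its capacity.

\end{document}
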